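# The Entropy Query Complexity of Learning a Nearly Minimal Independence Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang and Wong sought an efficient algorithm that uses the entropies of marginal distributions to learn a nearly minimal undirected independence map (I-map) of an arbitrary probabilistic model. We determine how far any algorithm can go toward this goal. The algorithm may be randomized and may ask for the exact entropy of any set of variables. On every model, strictly positive or not, it must return an I-map with probability at least 2/3.

For $n$ variables and $2\le d\le n/6$, we prove that coming within $dn$ links of a minimal I-map takes $\exp(\Theta((n/d)\log^2 d))$ queries in the worst case. On models whose unique minimal I-map has degree at most $\Delta$, returning at most $t$ links takes $\exp(\Theta(n^2\log^2\Delta/t))$ queries, up to a polynomial factor. Here $\Delta$ exceeds an absolute constant and $\Delta n\le t\le n^2/4$. For a large constant $\Delta$, the best guarantee available from polynomially many queries is therefore $\Theta(n^2/\log n)$ links, although $O(n)$ links suffice. These lower bounds use variables with a bounded number of values.

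We also show that, for models given explicitly by tuples of linear forms over $GF(2)$, coming within $n^{2-\delta}$ links of a minimal I-map is NP-hard for every fixed $\delta>0$.

**Keywords:** Markov networks, independence maps, learning, entropy, query complexity, lower bounds.

## 1 Introduction

A graph learned from a probabilistic model (PM) should assert no false independence, and it should have few unnecessary links. The first requirement makes it an independence map (I-map). The complete graph always meets it, so the difficulty lies in meeting both.

Xiang and Wong [14] studied a greedy search that sees the PM through the entropies of its marginals. They stated two guarantees: the result is an I-map of any PM, and it is minimal for a strictly positive PM with a singly connected minimal I-map. For other PMs their stated aim was a graph close to a minimal I-map. They gave up exact minimality on account of a hardness result of Bouckaert [2].

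The first guarantee does not hold as stated, since on three uniform bits of even parity the search adds no link. Such models were later shown to defeat other single-link searches [15], and multi-link searches were proposed [7]. This leaves the question of whether some better algorithm can be correct on every PM while staying close to minimal.

In this paper we answer the question for all algorithms that use entropies. We find the number of queries needed for a given closeness, up to a constant factor in the exponent. Allowing a linear number of superfluous links leaves the problem exponential. Allowing $\epsilon n^2$ of them, for a small fixed $\epsilon$, still costs $n^{\Theta(\log n)}$ queries. An algorithm that is correct on every PM and makes polynomially many queries can be forced to link almost every pair of variables, on a PM whose minimal I-map has degree at most $n^{0.01}$.

Section 2 fixes the terminology. Section 3 gives two algorithms. Section 4 proves the main lower bound. Section 5 shows that the bounds match and treats explicitly given models. Section 6 discusses earlier work.

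## 2 Background and Terminologies

Let $N$ be a set of $n$ variables, each with finitely many values. Throughout, $n$ is sufficiently large. We identify a PM over $N$ with its joint distribution. Its *support* is the set of configurations of $N$ with positive probability. The PM is *strictly positive* if every configuration is in the support. We write $H$ for entropy and $I$ for mutual information, both in bits. The conditional independence $Ind(U,X,V)$ holds iff $I(U;V|X)=0$.

Graphs are undirected, have node set $N$, and need not be chordal. The *degree* of a graph is its maximum degree. A nonempty set is *connected* if it induces a connected subgraph, and its *components* are those of that subgraph. Two disjoint sets are *joined* if some link has one end in each. We write $\partial A$ for the set of nodes outside $A$ with a neighbor in $A$. A *non-link* is an ordered pair of distinct nonadjacent nodes.

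A graph is an *I-map* of a PM if $Ind(U,X,V)$ holds whenever $X$ separates $U$ from $V$ [11]. It suffices to check this for *cuts*, that is, partitions $(U,X,V)$ of $N$ in which $U$ and $V$ are not joined. Adding links to an I-map gives an I-map. An I-map is *minimal* if deleting any link destroys this property. It is *within $t$ links of minimal* if deleting at most $t$ links turns it into a minimal I-map.

The *core* of a PM links $u$ and $v$ iff $Ind(u,N\setminus\{u,v\},v)$ fails. Equivalently, the complete graph without the link $(u,v)$ is not an I-map. The core thus consists of the links common to all I-maps. If the minimal I-map is unique, it equals the core [16]. This is the case for every strictly positive PM [11].

An algorithm knows $N$ and learns about the PM only through *queries*. A query names any $X\subseteq N$ and receives the exact value of $H(X)$. Four queries simulate an independence test. An algorithm may be adaptive and randomized, and computation between queries is free. We call it *sound* if, on every PM, it returns an I-map with probability at least 2/3.

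## 3 The Learning Algorithms

Both algorithms test the independence relations of small sets, and spend extra links to avoid testing large ones. A graph *passes the $s$-test* if
$$H(A|\partial A)=H(A|N\setminus A)$$
for every connected set $A$ with $|A|<s$. Each set costs four queries, and every I-map passes.

**Algorithm 1**

```
Input: an integer s, and a graph R that joins any two disjoint sets of size s.
begin
    K := the complete graph;
    for each link e not in R, do
        if K - e passes the s-test, then K := K - e;
    return K;
end
```

**Algorithm 2**

```
Input: an integer s and a degree bound Δ.
begin
    G := the core of the PM;
    if G has degree above Δ, then return the complete graph;
    if G fails the s-test, then return the complete graph;
    R := a graph with fewest links that joins any two disjoint
         sets of size s that are connected in G;
    return G ∪ R;
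end
```

Lemma 3 explains why the small sets are enough.

**Lemma 3** *Let $G$ pass the $s$-test. Let $K\supseteq G$ join any two disjoint sets of size $s$ that are connected in $G$. Then $K$ is an I-map.*

Proof:

Let $(U,X,V)$ be a cut of $K$. Each component of $G-X$ lies in $U$ or in $V$. A component with at least $s$ nodes contains a connected set of size $s$, so all such components lie on one side, say $V$. Hence $U$ is a union of components $A_1,\dots,A_p$, each of size less than $s$.

Since $\partial A_i\subseteq X$ in $G$, the test gives $H(A_i|X)=H(A_i|N\setminus A_i)$. By the chain rule,
$$H(U|X\cup V)\ \ge\ \sum_i H(A_i|N\setminus A_i)\ =\ \sum_i H(A_i|X)\ \ge\ H(U|X).$$
Thus $Ind(U,X,V)$ holds. □

The next two propositions choose the parameters.

**Proposition 4** *Let $4\le d\le n$. For suitable $s$ and $R$, Algorithm 1 returns, on every PM, an I-map within $dn$ links of minimal. It makes $\exp(O((n/d)\ln^2 d))$ queries.*

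Proof:

Put $s=\lceil 4(n/d)\ln d\rceil$. There are at most $d^s$ sets of size at most $s$. This follows from the bound $(en/s)^s$ if $s\le n$, and from the bound $2^n$ otherwise.

Include each link in $R$ independently with probability $d/n$. By Markov's inequality, $R$ has more than $dn$ links with probability less than 1/2. Some two disjoint sets of size $s$ are left unjoined with probability at most $d^{2s}e^{-ds^2/n}\le d^{-2s}<1/2$. So a suitable $R$ with at most $dn$ links exists.

By Lemma 3 with $G=K$, a graph containing $R$ passes the $s$-test iff it is an I-map. The output $K$ is therefore an I-map. If a link $e\notin R$ was retained, some supergraph of $K-e$ is not an I-map, so every I-map contained in $K$ contains $e$. Hence $K$ differs from any minimal I-map inside it only by links of $R$.

There are at most $2n^2d^s$ queries. The polynomial factor is absorbed because $(n/d)\ln^2d=\Omega(\ln^2 n)$. □

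**Proposition 5** *Let $\Delta\ge2$ and $\Delta n\le t\le n^2$. For suitable $s$, Algorithm 2 returns an I-map of every PM after $O(n^5)\exp(32n^2\ln^2\Delta/t)$ queries. If the PM has a unique minimal I-map, of degree at most $\Delta$, the output has at most $t$ links.*

Proof:

The output is an I-map by Lemma 3. Put $p=t/(2n^2)$ and
$$s=\left\lceil \frac{8\ln\Delta}{p}+\frac{\ln n}{\ln\Delta}\right\rceil .$$
A connected set of size $i$ is the node set of a walk of $2(i-1)$ steps. A graph of degree at most $\Delta$ therefore has at most $n\Delta^{2s}$ connected sets of size at most $s$. The core costs $O(n^2)$ queries, and $\Delta^{2s}\le\Delta^2n^2\exp(16\ln^2\Delta/p)$. This gives the query bound.

Under the last hypothesis, $G$ is an I-map with at most $t/2$ links, and it passes the test. A random graph with link probability $p$ has more than $t/2$ links with probability less than 1/2. It fails to join some required pair with probability at most
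$$n^2\Delta^{4s}e^{-ps^2}\le n^2\Delta^{-4s}\le n^{-2}.$$
Hence $R$ has at most $t/2$ links. □

## 4 The Cost of I-mapness

An entropy is a real number, and it might reveal far more than the outcome of an independence test. It therefore seems possible that a few well chosen queries could replace the many tests made above.

We show that they cannot. A sparse output leaves many pairs of connected sets unjoined. We hide dependencies on such pairs so that an entropy changes only when the queried set separates one of the pairs. In an expander, each query separates very few pairs. We develop this argument through a series of lemmas and propositions, leading to Theorem 11.

Lemma 6 relates I-maps to the support. The *difference set* of two configurations is the set of variables on which they disagree.

**Lemma 6** *Let $K$ be a graph and $M$ a PM.*

*(a) If any two distinct configurations in the support have a difference set connected in $K$, then $K$ is an I-map.*

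*(b) Let $K$ be an I-map, let $x$ and $y$ be in the support, and let $C$ be a component in $K$ of their difference set. Then the configuration equal to $y$ on $C$ and to $x$ elsewhere is in the support.*

Proof:

(a) Take a cut $(U,X,V)$ and fix the values of $X$. Any two remaining configurations of the support agree on $U$ or agree on $V$. Suppose two of them differ on $U$. They agree on $V$, and any third one differs on $U$ from one of them, so it agrees with both on $V$. Thus $U$ or $V$ is constant given the values of $X$, and $Ind(U,X,V)$ holds.

(b) If $T$ is the difference set, apply $Ind(C,N\setminus T,T\setminus C)$. □

We next introduce the expanders. By Friedman's theorem [4], for all large $n$ there is a 16-regular multigraph on $N$ whose eigenvalues, other than the largest, have absolute value at most 8. Let $W_0$ be its adjacency matrix divided by 16. For an integer $j\ge1$, put
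$$W=W_0^{2j},\qquad \lambda=4^{-j}.$$
Then $W$ is symmetric and stochastic, and its nontrivial eigenvalues lie in $[0,\lambda]$. Let $G_W$ link distinct nodes $u,v$ when $W_{uv}>0$. This graph is connected and has degree at most $256^j$.

A *$k$-walk set* is the set of nodes visited by a walk that starts at a uniform node and takes $k-1$ steps according to $W$. It is connected in $G_W$. The *density* of a set $Y$ is $|Y|/n$. The following estimates are standard (compare [1]).

**Lemma 7** *(a) If disjoint sets of densities $\mu$ and $\mu'$ are not joined in $G_W$, then $\mu\mu'\le\lambda^2$.*

*(b) If $Y$ has density $\mu$ and $A$ is a $k$-walk set, then $\mu^k\le\Pr(A\subseteq Y)\le\mu(\mu+\lambda)^{k-1}$.*

Proof:

Write $W=J+W'$, where every entry of $J$ is $1/n$. The matrix $W'$ is positive semidefinite and has norm at most $\lambda$. For unjoined sets $Y,Y'$ we get
$$0=1_Y^\top W1_{Y'}\ge n\mu\mu'-\lambda n\sqrt{\mu\mu'},$$
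which proves (a).

For (b), assume $Y\neq\emptyset$. Let $W_Y$ be the principal submatrix on $Y$, and let $f$ be the constant unit vector on $Y$. The probability equals $\mu f^\top W_Y^{k-1}f$. The norm of $W_Y$ is at most $\mu+\lambda$, which gives the upper bound. Also, $W_Y$ is positive semidefinite and $f^\top W_Yf\ge\mu$. Jensen's inequality in an eigenbasis gives the lower bound. □

Lemma 8 provides exponentially many configurations with connected difference sets, while both the degree and the number of values stay bounded.

**Lemma 8** *There are constants $\Delta_1$ and $r_1$ with the following property. For all large $n$ there are a connected graph $G_1$ of degree at most $\Delta_1$ and a map $c:\{0,1,2\}^N\to\{1,\dots,r_1\}^N$ such that, whenever $w\ne w'$, the difference set of $c(w)$ and $c(w')$ is connected in $G_1$ and contains the difference set of $w$ and $w'$.*

Proof:

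Spielman [12] constructed binary linear codes of constant rate and constant relative distance that are encoded by XOR circuits of linear size. So there is a circuit with $2n$ input gates and $O(n)$ further gates, each the sum over $GF(2)$ of at most two earlier gates, in which every nonzero input makes $\Omega(n)$ gates nonzero. By inserting copy gates we may assume that each gate feeds at most two others.

Assign the gates to nodes, a bounded number to each, with two input gates at every node. Write $w_v$ in binary on the input gates at $v$. Let $c(w)_v$ be the list of values of all gates at $v$. The containment in the statement is then immediate. Moreover, for some constant $\beta>0$, every nonzero solution of the gate equations is nonzero at $\beta n$ or more nodes.

Link two nodes if they hold gates that occur in a common equation. Add the links of $G_W$ for a constant $j$ with $\lambda<\beta$. The resulting graph $G_1$ is connected and has bounded degree.

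The difference of $c(w)$ and $c(w')$ is a nonzero solution of the gate equations. The nonzero gates of any one equation are held within a single component of the difference set. Keeping the values on one component and setting all others to zero therefore gives another nonzero solution. So every component has density at least $\beta$. By Lemma 7(a), there is only one component. □

Now fix a graph $G\supseteq G_1$. A *hidden family* is a family $\mathcal D$ of nonempty sets that are disconnected in $G$, no two of which have a component in common. We say that $X$ *splits* a set $D$ if $X\cap D=\emptyset$ and $D$ meets at least two components of $G-X$.

Proposition 9 says that dependencies can be placed on a hidden family without any effect on the other entropies.

**Proposition 9** *There are PMs $M_{\mathcal D}$, one for each hidden family, with at most $2r_1$ values per variable, such that:*

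*(1) $K$ is an I-map of $M_{\mathcal D}$ iff $K\supseteq G$ and every member of $\mathcal D$ is connected in $K$.*

*(2) If $X$ splits no member of $\mathcal D$, then $H(X)$ is the same in $M_{\mathcal D}$ as in $M_\emptyset$.*

Proof:

*The support.* Let $\mathcal C$ be the family of connected sets of $G$. For $T\in\mathcal C\cup\mathcal D$, let the word $w_T$ be 0 outside $T$. On $T$, let it be 1 if $T\in\mathcal C$ and 2 if $T\in\mathcal D$.

The value of a variable consists of a symbol in $\{1,\dots,r_1\}$ and a flag bit. Define configurations $x_T$ and $y_T$, both with symbols $c(w_T)$. In $x_T$ all flags are 0. In $y_T$ the flags are 1 exactly on $T$. The support of $M_{\mathcal D}$ consists of all these configurations.

*Proof of (1).* Let $T\ne T'$, and let $E$ be the difference set of $c(w_T)$ and $c(w_{T'})$. By Lemma 8, $E$ is connected in $G$ and contains $T\triangle T'$. One of $x_T,y_T$ and one of $x_{T'},y_{T'}$ therefore have difference set $E$, $E\cup T$ or $E\cup T'$.

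We claim that $E\cup T$ is connected in $G$. If one of $T,T'$ is in $\mathcal C$ and the other in $\mathcal D$, then $T\subseteq E$. Otherwise $T$ and $T'$ have no common component. A component $A$ of $T$ that avoids $E$ lies in $T'$ but is not a component of $T'$. It therefore has a neighbor in $T'\setminus A$. That neighbor is outside $T$, so it belongs to $E$. This proves the claim, and the same argument applies to $E\cup T'$.

The difference set of $x_T$ and $y_T$ is $T$. Lemma 6(a) now gives the "if" part of (1).

Conversely, the symbols $c(w_T)$ occur only in $x_T$ and $y_T$. By Lemma 6(b), every $T\in\mathcal C\cup\mathcal D$ is connected in any I-map $K$. Applied to the two-element members of $\mathcal C$, this also gives $K\supseteq G$.

*The probabilities.* We choose them so that, for each $C\in\mathcal C$, the value $H(C|N\setminus C)$ does not depend on $\mathcal D$.

Let $\theta=(\theta_T)_{T\in\mathcal C}$ be a positive vector and let $\epsilon>0$ be small. Give $y_T$ probability $\epsilon\theta_T$ for $T\in\mathcal C$. Give each of $x_D,y_D$ probability $\epsilon$ for $D\in\mathcal D$. Call these configurations *light*. The configurations $x_T$ with $T\in\mathcal C$ are *heavy*, and share the remaining probability equally. Let $H_0$ denote entropy under the uniform distribution on the heavy configurations. It does not depend on $\mathcal D$.

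A light configuration is *visible on $X$* if its restriction to $X$ differs from that of every heavy configuration. As $\epsilon\to0$,
$$H(X)=H_0(X)+\log_2(1/\epsilon)\,\Pr(\text{light and visible on }X)+O(\epsilon),$$
uniformly for bounded $\theta$. Indeed, the restrictions of heavy configurations have probabilities within $O(\epsilon)$ of fixed positive numbers. Every other restriction that occurs has probability $\epsilon\sigma$ with $\sigma$ bounded, and contributes $\epsilon\sigma\log_2(1/\epsilon)-\epsilon\sigma\log_2\sigma$.

All light configurations are visible on $N$. For $T\in\mathcal C$, the configuration $y_T$ is visible on $X$ iff $X$ meets $T$. Hence, for $C\in\mathcal C$,
$$\Phi_C(\theta):=\frac{H(C|N\setminus C)-H_0(C|N\setminus C)}{\epsilon\log_2(1/\epsilon)}
=\sum_{T\in\mathcal C,\ T\subseteq C}\theta_T+g_C+\rho_C(\theta).$$
Here $g_C$ counts the configurations $x_D,y_D$ with $D\in\mathcal D$ that are not visible on $N\setminus C$. The remainder $\rho_C$ is continuous in $\theta$ and tends to zero with $\epsilon$, uniformly for bounded $\theta$. In vector form,
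$$\Phi(\theta)=Z\theta+g+\rho(\theta).$$
When $\mathcal C$ is ordered by size, $Z$ is triangular with unit diagonal.

There are finitely many hidden families. Choose an integer $L$ so large that, for all of them, every coordinate of $\theta^{\mathcal D}=L\mathbf 1-Z^{-1}g$ is at least 2. Then choose one $\epsilon$ so small that, on each cube $\|\theta-\theta^{\mathcal D}\|_\infty\le1$, the light configurations have total probability below 1 and $\|Z^{-1}\rho(\theta)\|_\infty\le1$.

The continuous map $\theta\mapsto\theta^{\mathcal D}-Z^{-1}\rho(\theta)$ sends this cube into itself. By Brouwer's theorem it has a fixed point, which we use to define $M_{\mathcal D}$. At that point $\Phi(\theta)=LZ\mathbf 1$. So $H(C|N\setminus C)$ does not depend on $\mathcal D$. Taking $C=N$ shows that $H(N)$ does not either.

*Proof of (2).* Let $C_1,\dots,C_p$ be the components of $G-X$. Form $K$ by linking every pair of nodes except those lying in two different $C_i$. Then $K\supseteq G$. Each member of $\mathcal D$ meets $X$ or lies in one $C_i$, so it is connected in $K$. By (1), $K$ is an I-map of both $M_{\mathcal D}$ and $M_\emptyset$. In both, the chain rule gives
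$$H(X)=H(N)-\sum_iH(C_i|N\setminus C_i),$$
and the right side is the same for the two models. □

Proposition 10 says that a random pair of walks is much more likely to be left unjoined by a sparse output than to be split by a given query.

**Proposition 10** *Let $G\supseteq G_W$, and let $A$ and $B$ be independent $k$-walk sets.*

*(a) If a graph $K$ has at least $\eta n^2$ non-links, then $A$ and $B$ are disjoint and not joined in $K$ with probability at least $\eta^{k^2}$.*

*(b) Any fixed $X$ splits $A\cup B$ with probability at most $2(2\lambda)^{k-1}$.*

*(c) If $k\le\lambda n$, then $\Pr(A=B)\le(2\lambda)^{k-1}$.*

Proof:

(a) Let $Y_v$ be the set of nodes distinct from $v$ and not adjacent to $v$ in $K$, and let $\eta_v$ be its density. Let $\mu_A$ be the density of $Y_A=\{v:A\subseteq Y_v\}$. By Lemma 7(b) and convexity,
$$\mathbb E\,\mu_A\ge\frac1n\sum_v\eta_v^k\ge\eta^k.$$
The event in question is $B\subseteq Y_A$. For the same two reasons, its probability is at least $\mathbb E\,\mu_A^k\ge\eta^{k^2}$.

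(b) Fix a largest component of $G-X$. By Lemma 7(a), every other component has density at most $\lambda$. Since $A$ and $B$ are connected, a split places one of them inside one of these other components. Summing Lemma 7(b) over those components bounds this probability by $(2\lambda)^{k-1}$ for each of $A$ and $B$.

(c) Condition on $B$, whose density is at most $\lambda$, and apply Lemma 7(b). □

We can now state the main lower bound.

**Theorem 11** *There are constants $r$ and $\Delta_0$ such that, for all large $n$ and $\Delta_0\le\Delta\le n$, some PM $M$ has the following properties.*

*(1) Each variable has at most $r$ values, and $M$ has a unique minimal I-map, of degree at most $\Delta$.*

*(2) Let $\Delta/n\le\ell\le(\ln\Delta)/80$, and consider an algorithm that is sound on the PMs with at most $r$ values per variable. Suppose that on $M$, with probability at least 1/2, it makes at most $Q$ queries and returns a graph with at least $e^{-\ell}n^2$ non-links. Then*
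$$\ln Q>\frac{\ln^2\Delta}{1600\,\ell}.$$

Proof:

Take $r=2r_1$ and $\Delta_0=\max(2\Delta_1,e^{200})$. Define $W$ with $j=\lfloor\log_{256}(\Delta/2)\rfloor$, and put $G=G_1\cup G_W$. Then $G$ has degree at most $\Delta$. Let $M=M_\emptyset$ be given by Proposition 9. Its unique minimal I-map is $G$.

We have $\Delta^{-1/4}\le\lambda\le5\Delta^{-1/4}$. Hence $a=\ln(1/(2\lambda))$ lies between $(\ln\Delta)/5$ and $(\ln\Delta)/4$. Put
$$k=\lfloor a/(8\ell)\rfloor,\qquad \Lambda=e^{ak/8}.$$
The bounds on $\ell$ give $2\le k\le n\ln\Delta/(32\Delta)\le\lambda n$. It follows that
$$\Lambda\ge100,\qquad e^{-\ell k^2}\ge\Lambda^{-1},\qquad(2\lambda)^{k-1}\le\Lambda^{-4}.$$
Since $k\ge a/(16\ell)$, we also have $\ln\Lambda^2\ge a^2/(64\ell)\ge\ln^2\Delta/(1600\ell)$. It therefore suffices to derive a contradiction from $Q\le\Lambda^2$.

Let $m=\lceil3\Lambda\rceil\le4\Lambda$. Draw independent $k$-walk sets $A_1,B_1,\dots,A_m,B_m$, independently of the algorithm's random choices. If these sets are all distinct, let $\mathcal D$ consist of those unions $A_i\cup B_i$ that are disconnected in $G$. Such a union has components $A_i$ and $B_i$, so $\mathcal D$ is a hidden family. Otherwise let $\mathcal D=\emptyset$.

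Fix random choices for which the algorithm, run on $M$, makes at most $Q$ queries and returns a graph $K$ with at least $e^{-\ell}n^2$ non-links. This fixes the queries and $K$. Proposition 10 bounds the probabilities of three events:

- No pair $A_i,B_i$ is disjoint and unjoined in $K$. This has probability at most $(1-1/\Lambda)^m<0.05$.
- Some query splits some $A_i\cup B_i$. This has probability at most $2Qm\Lambda^{-4}\le0.08$.
- Two of the $2m$ sets coincide. This has probability at most $2m^2\Lambda^{-4}<0.01$.

Suppose none of them occurs. By Proposition 9(2), the algorithm receives the same answers on $M_{\mathcal D}$ as on $M$, and again returns $K$. If $K\not\supseteq G$, then $K$ is not an I-map of $M_{\mathcal D}$. If $K\supseteq G$, some $A_i\cup B_i$ is disconnected in $K$, hence in $G$, and so belongs to $\mathcal D$. Again $K$ is not an I-map, by Proposition 9(1).

The algorithm thus errs on the random model $M_{\mathcal D}$ with probability at least $0.86/2>1/3$. It then errs with probability above 1/3 on some fixed $M_{\mathcal D}$, contrary to soundness. □

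The models above have zero probabilities and very weak dependencies. Corollary 12 says that, if variables may have many values and entropies have finite accuracy, neither feature is needed.

**Corollary 12** *Let $\tau>0$. Theorem 11 holds, without the bound $r$, in the following setting. All PMs, including $M$, are strictly positive. The algorithm must tolerate any errors of at most $\tau$ in the answers. An output counts as correct whenever all its cuts satisfy $I(U;V|X)\le1/2$.*

Proof:

We replace the models of Proposition 9. Take $\theta_T$ fair bits for each $T\in\mathcal C$ and one for each $D\in\mathcal D$, all independent. Give a copy of each bit to every variable of its set. Then $H(C|N\setminus C)=(Z\theta)_C+g_C$, where now $g_C$ counts the members of $\mathcal D$ inside $C$. Choose $\theta=L\mathbf 1-Z^{-1}g$, which is a positive integer vector for a large integer $L$.

For a partition $(U,X,V)$, the value $I(U;V|X)$ counts the bits whose sets avoid $X$ and meet both $U$ and $V$. This gives Proposition 9(1), and shows that a graph that is not an I-map has a cut with $I(U;V|X)\ge1$. Proposition 9(2) follows as before.

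Now pass each bit along a spanning tree of its set, chosen inside $G$ when the set is connected, and flip it independently on each link with a small probability. All models become strictly positive, and $G$ remains the minimal I-map of $M_\emptyset$. For small enough noise, every entropy moves by less than $\min(\tau,1/8)$. The noiseless entropies are then legal answers, and a graph that is not an I-map of the noiseless model is an incorrect output for the noisy one. The proof of Theorem 11 applies unchanged. □

## 5 Learning a Nearly Minimal I-map

We first consider algorithms that are correct on every PM and economical on a subclass, which is the form of the two guarantees in [14]. Theorem 13 says that Algorithm 2 has the optimal exponent, up to a constant factor and an additive $O(\log n)$.

**Theorem 13** *Let $\Delta\ge\Delta_0$ and $\Delta n\le t\le n^2/4$. Consider sound algorithms that return at most $t$ links, with probability at least 1/2, on every PM with a unique minimal I-map of degree at most $\Delta$. The least worst-case number $Q$ of queries of such an algorithm satisfies*
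$$\exp\!\Big(\frac{n^2\ln^2\Delta}{9600\,t}\Big)\ <\ Q\ \le\ O(n^5)\exp\!\Big(\frac{32\,n^2\ln^2\Delta}{t}\Big).$$

Proof:

The upper bound is Proposition 5. A graph with at most $t$ links has at least $n^2-n-2t\ge n^2-3t$ non-links. Since $1-x\ge e^{-2x}$ on $[0,3/4]$, this is at least $e^{-\ell}n^2$ for $\ell=6t/n^2$. We have $\Delta/n\le\ell\le3/2\le(\ln\Delta)/80$, so Theorem 11 applies. □

Theorem 14 gives the cost of being close to minimal on every PM.

**Theorem 14** *Let $2\le d\le n/6$. Consider algorithms that, on every PM, return an I-map within $dn$ links of minimal with probability at least 2/3. The least worst-case number of queries of such an algorithm is*
$$\exp\big(\Theta((n/d)\ln^2d)\big).$$
*The upper bound is attained deterministically. The lower bound holds for PMs with at most $r$ values per variable.*

Proof:

For $d\ge4$ the upper bound is Proposition 4. For $d<4$, query all $2^n$ sets.

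For the lower bound, put $\Delta=\max(\Delta_0,d)$ and take the PM $M$ of Theorem 11. The algorithm is sound. On $M$, with probability at least 2/3, it returns at most $\Delta n/2+dn\le3\Delta n/2$ links. The proof of Theorem 13 with $t=3\Delta n/2$ gives
$$\ln Q=\Omega((n/\Delta)\ln^2\Delta)=\Omega((n/d)\ln^2d).\qquad\square$$

For efficient algorithms the consequences are as follows.

**Corollary 15** *(a) Fix $\Delta\ge\Delta_0$, and consider PMs with a unique minimal I-map of degree at most $\Delta$. Some sound algorithm with polynomially many queries returns $O(n^2/\log n)$ links on all of them. Every sound algorithm with polynomially many queries returns $\Omega(n^2/\log n)$ links on one of them, with probability greater than 1/2.*

*(b) Fix $0<\delta\le1$ and $b\ge1$, and put $\gamma=\delta^2/(1600b)$. There is a PM with a unique minimal I-map of degree at most $n^\delta$ on which every sound algorithm with at most $n^b$ queries returns, with probability greater than 1/2, a graph with fewer than $n^{2-\gamma}$ non-links.*

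Proof:

For (a), use Theorem 13 with $t$ a suitable constant multiple of $n^2/\ln n$. For (b), use Theorem 11 with $\Delta=n^\delta$ and $\ell=\gamma\ln n$. □

An algorithm might hope to do better by inspecting more than entropies. Call a PM *linear* if each variable is an explicitly listed tuple of linear forms over $GF(2)$ in independent fair bits. For such a PM, Gaussian elimination gives every entropy and every marginal probability in polynomial time. Theorem 16 says that even this full description does not help.

**Theorem 16** *Fix $\delta>0$. Unless P = NP, no polynomial time algorithm finds, for every linear PM, an I-map within $n^{2-\delta}$ links of minimal.*

Proof:

We reduce from Set Splitting [5]. Given triples $(i,j,k)$, possibly with repeated indices, it is NP-complete to decide whether bits $z_1,\dots,z_p$ can be chosen so that no triple has $z_i=z_j=z_k$.

We first build a small PM from fair bits $z_0,z_1,\dots,z_p$. Two variables $u$ and $v$ each hold the whole vector $z$. For each $i\ge1$, add the pair of variables $(z_i,\ z_i+z_0)$. For each triple, add the pair $(z_i+z_j+z_0,\ z_j+z_k+z_0)$. Let $F$ be the graph in which each pair forms the interior of its own three-link path from $u$ to $v$.

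The difference set of two distinct configurations in the support consists of the variables that are nonzero at some vector $z\ne0$. It contains $u$ and $v$, and it is connected in $F$ iff both members of some pair are nonzero. If $z_0=0$, this happens for any $i$ with $z_i=1$. If $z_0=1$, it happens iff some triple has $z_i=z_j=z_k$.

If the instance has no solution, $F$ is therefore an I-map by Lemma 6(a). If it has a solution, some difference set has $u$ and $v$ in different components. An I-map must connect them inside that set, since otherwise Lemma 6(b) would give a configuration in the support with $u\ne v$.

We now amplify. Number the nodes of $F$ as $0,\dots,h-1$. Choose a prime $q$ between $h^{\lceil3/\delta\rceil}$ and twice that number. Let $N=\{0,\dots,h-1\}\times GF(q)$. Then $n=hq$ and $q^2>n^{2-\delta}$.

For each $\alpha,\beta\in GF(q)$, place an independent copy of the small PM on the line $\{(i,\alpha+\beta i):0\le i<h\}$. Two nodes lie on at most one line. Let $G$ be the union of the $q^2$ copies of $F$. For each link of $G$, give both ends one more shared fair bit. Each variable is the tuple of everything placed on it. This is a linear PM of polynomial size.

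Conditional mutual information adds over the independent parts, so a graph is an I-map iff it is an I-map of every part. The extra bits force every I-map to contain $G$. If the instance has no solution, $G$ is the unique minimal I-map. If it has a solution, every I-map has a link outside $G$ on each line, and so has at least $q^2$ more links than $G$. Counting the links of an I-map within $n^{2-\delta}$ links of minimal decides the instance. □

## 6 Related Work

**Comparison with Xiang and Wong**

The search of [14] and its multi-link extensions [7] choose links by entropies. Our query bounds apply to every sound repair of this kind, whatever its lookahead and whether or not it deletes links.

These searches return chordal graphs. On the PM of Theorem 11, every chordal I-map has $\Omega(n^2)$ links. Indeed, a central clique of its junction tree leaves components of size at most $n/2$. If that clique had at most $n/4$ nodes, the components could be grouped into two unjoined sets of density at least 1/8, contrary to Lemma 7(a). By Corollary 15(a), giving up chordality improves the worst-case guarantee at large constant degree by a factor of $\Theta(\log n)$, and polynomially many queries can gain no more.

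Our algorithms ask for entropies of large sets, so they establish query bounds and are not proposed for use with small samples. We have not optimized $r$ or $\Delta_0$, and we do not know whether the query lower bounds hold for binary variables.

**Comparison with learning under a promise**

If the PM is promised to have a unique minimal I-map, $O(n^2)$ exact queries find it, since it is the core [11, 16]. Korhonen, Fomin and Parviainen [9] bound the number and size of independence tests under a promise of faithfulness. Theorem 13 measures the cost of not relying on such a promise. Corollary 12 shows that, with unrestricted numbers of values, a promise of strict positivity does not remove this cost at finite accuracy.

**Comparison with hardness results for Bayesian networks**

Bouckaert [2] proves NP-hardness of finding a directed I-map with the fewest arcs. Chickering, Heckerman and Meek [3] prove hardness for the number of parameters, even with independence and information oracles. These results concern a global optimum. A directed I-map that is merely minimal can be built from any ordering with $O(n^2)$ independence tests [13]. They therefore do not settle the undirected problem considered in [14]. Theorem 16 shows that this problem is hard even with an additive allowance of $n^{2-\delta}$ links.

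**Comparison with lower bounds for independence tests**

Geiger, Paz and Pearl [6] show that exponentially many independence tests may be needed to verify a given Bayesian network with hidden variables. Zhang, Shiragur and Uhler [18] give exponential bounds for testing a given Markov equivalence class. These are the closest query lower bounds we know of in the published literature. In our setting the answers are real numbers, and the algorithm chooses its own graph and may add links to make verification easier. The bounds determine how much those links can save.

**Comparison with earlier techniques**

Yeung, Lee and Ye [17] characterize undirected I-maps by the vanishing of an information measure on disconnected sets. That view underlies Proposition 9 and the shared bits of Corollary 12. Hiding a change that few queries detect is the classical method for matroid oracle lower bounds [8]. The double use of convexity in Proposition 10(a) follows Kővári, Sós and Turán [10], with expander walks in place of independent samples.

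## References

[1] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5:60–75, 1995.

[2] R.R. Bouckaert. Properties of Bayesian belief network learning algorithms. In *Proc. Tenth Conference on Uncertainty in Artificial Intelligence*, pages 102–109, 1994.

[3] D.M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330, 2004.

[4] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195(910), 2008.

[5] M.R. Garey and D.S. Johnson. *Computers and Intractability*, problem SP4. Freeman, 1979.

[6] D. Geiger, A. Paz, and J. Pearl. On testing whether an embedded Bayesian network represents a probability model. In *Proc. Tenth Conference on Uncertainty in Artificial Intelligence*, 1994.

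[7] J. Hu and Y. Xiang. Learning belief networks in domains with recursively embedded pseudo independent submodels. In *Proc. Thirteenth Conference on Uncertainty in Artificial Intelligence*, 1997.

[8] P.M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11:184–190, 1982.

[9] T. Korhonen, F.V. Fomin, and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. arXiv:2403.08562, 2024.

[10] T. Kővári, V.T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

[11] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[12] D.A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42:1723–1731, 1996.

[13] T. Verma and J. Pearl. Causal networks: semantics and expressiveness. In *Proc. Fourth Workshop on Uncertainty in Artificial Intelligence*, 1988.

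[14] Y. Xiang and S.K.M. Wong. Learning conditional independence relations from a probabilistic model. University of Regina, December 1994.

[15] Y. Xiang, S.K.M. Wong, and N. Cercone. Critical remarks on single link search in learning belief networks. In *Proc. Twelfth Conference on Uncertainty in Artificial Intelligence*, pages 564–571, 1996.

[16] R.W. Yeung, A. Al-Bashabsheh, C. Chen, Q. Chen, and P. Moulin. On information-theoretic characterizations of Markov random fields and subfields. arXiv:1608.03697.

[17] R.W. Yeung, T.T. Lee, and Z. Ye. Information-theoretic characterizations of conditional mutual independence and Markov random fields. *IEEE Transactions on Information Theory*, 48:1996–2011, 2002.

[18] J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.
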